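# Consistency of the Functional Mixture Density Estimator: An Elementary Proof and a Corrected Growth Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Lin, Müller and Yao (2018) asserts that a plug-in maximum likelihood estimator for functional data is consistent when $O(n^{\gamma-\varepsilon})$ mixture components are fitted. We give an elementary consistency proof under their assumptions, read uniformly in the parameter and with mixture proportions that depend continuously on finitely many parameters. These assumptions confine the high-order parameters to a small ball, so Wald's argument in a fixed dimension suffices. The proof yields an explicit exponent $\gamma^*$ in place of $\gamma$. It recovers the whole original range in several cases, including Gaussian components whose admissible variances are at least a fixed multiple of the true ones. Some change of exponent is unavoidable: we construct models that satisfy all the assumptions and in which the estimator is inconsistent within the original range.

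*Key words and phrases:* Consistency; Functional Principal Components; Infinite Mixture; Maximum Likelihood.

*AMS Subject Classification:* 62G05, 62G20

## 1 Introduction

Likelihood methods for functional data face the difficulty that a random element of $L^2$ generally has no density in the usual sense (Delaigle and Hall, 2010). Lin, Müller and Yao (2018), hereafter LMY, obtain a density by giving each trajectory a finite but random number of components. Their main result, Theorem 3, states that the parameters of the first $r_n$ components can be estimated consistently from empirical principal component scores. The argument seeks a rate of convergence for a likelihood of growing dimension. It combines high-order eigenfunction bounds (Hall and Hosseini-Nasab, 2009) with two applications of a weak law for Cesàro uniformly integrable arrays (Sung, 1999). We know of no other proof.

The proof given here needs no such rate. One assumption of LMY makes the components beyond the $m$th contribute little to the expected log-likelihood. Another says that a small change in the expected log-likelihood entails a small change in the parameter. Together they imply that *every* admissible value of the high-order parameters is close to the truth. Only a fixed number of parameters remain to be estimated, and the ordinary law of large numbers applies to them. The error in the scores is handled by Weyl's and Hölder's inequalities.

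The theorem cannot be proved exactly as stated, because it is false with the stated exponent $\gamma$. We keep its assumptions, under the conventions of Section 2.2, and both of its conclusions, and we replace $\gamma$ by an exponent $\gamma^*$. Corollary 1 lists cases in which the original range is fully retained. Proposition 1 gives cases in which it cannot be.

Several ingredients are classical. The covering argument is due to Wald (1949); Chen (2017) reviews its use for mixtures. Compactness in norm is a familiar hypothesis in sieve estimation (Gallant and Nychka, 1987), whereas here it is derived. Bounding an eigenvector error by a residual goes back to Davis and Kahan (1970), and much finer perturbation bounds are given by Jirak and Wahl (2018). Comparing the plug-in likelihood with the likelihood of the true scores is an idea we take from LMY.

Section 2 describes the model, Section 3 states the results, and Section 4 compares the two arguments. The proofs are collected in the Appendix. Statements and numbering attributed to LMY refer to their manuscript version, which we have not compared with the journal text.

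## 2 The Functional Mixture Model

### 2.1 Model and Estimation

Let $\phi_1,\phi_2,\ldots$ be an orthonormal basis of $L^2(D)$, where $D$ is a compact interval.

**(A0)** The data $X_1,\ldots,X_n$ are independent copies of $X=\sum_{j\le K}\tilde\xi_j\phi_j$. The $\tilde\xi_j$ are centered and uncorrelated, with decreasing variances. The positive integer $K$ is independent of them, and $\pi_k=P(K=k)>0$ for all $k$.

Put $\pi_k^*=P(K\ge k)$, $\xi_j=\langle X,\phi_j\rangle=\tilde\xi_j1_{K\ge j}$ and $\xi_{(k)}=(\xi_1,\ldots,\xi_k)$, and define $\tilde\xi_{(k)}$ likewise. The covariance operator $\Gamma$ has eigenfunctions $\phi_j$ and eigenvalues $\lambda_j=E\xi_j^2$.

A parameter sequence $\theta$ specifies proportions $\pi_k(\theta)$ and densities $f_k(\cdot\mid\theta)$ on $\mathbb R^k$, with logarithms $g_k(\cdot\mid\theta)$. At the true value $\theta_0$ these give the laws of $K$ and $\tilde\xi_{(k)}$. The finite initial segment $\theta_{[k]}$ consists of the coordinates that determine $f_1,\ldots,f_k$ and $\pi_1,\ldots,\pi_{k-1}$. The mixture inner product space $S$ is the linear span of the $\phi_j$. At $x=\sum_{j\le k}x_j\phi_j$ with $x_k\ne0$, the mixture density is
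$$f(x\mid\theta)=\pi_k(\theta)f_k(x_1,\ldots,x_k\mid\theta).$$

For a truncation level $r$, let $Q=\min(K,r)$. Its probabilities are $p_r(k\mid\theta)=\pi_k(\theta)$ for $k<r$ and $p_r(r\mid\theta)=1-\sum_{k<r}\pi_k(\theta)$. With $P_n$ denoting the sample average, define
$$\ell_r(\theta)=\log p_r(Q\mid\theta)+g_Q(\xi_{(Q)}\mid\theta),\qquad L_r(\theta)=E\ell_r(\theta),\qquad L_{r,n}(\theta)=P_n\ell_r(\theta).$$

Let $(\hat\lambda_j,\hat\phi_j)$ be the ordered eigenpairs of $\hat\Gamma=P_n(X\otimes X)$, completed to a basis, with the usual sign convention $\langle\hat\phi_j,\phi_j\rangle\ge0$. Replacing each score in $L_{r,n}$ by $\hat\xi_{ij}=\langle X_i,\hat\phi_j\rangle$ gives $\hat L_{r,n}$. As in the proof of LMY, the labels $Q_i$ are left unchanged. The estimator $\hat\theta_{[r]}$ is any global maximizer of $\hat L_{r,n}$.

### 2.2 Regularity Conditions

The remaining conditions of LMY are as follows.

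**(A1)** The parameter space $\Theta$ is a countable product of non-empty compact subsets of $\mathbb R$.

**(A2)** For some $\varepsilon'>0$ and all large $q$, both $\sup_tE|X(t)|^q$ and $\sup_{t\ne t'}E\{|X(t)-X(t')|/|t-t'|^{\varepsilon'}\}^q$ are finite.

**(A3)** $\lambda_k-\lambda_{k+1}\ge C_0k^{-b-1}$ and $\pi_k=O(k^{-\beta})$, where $C_0>0$ and $b,\beta>1$.

**(A4)** Each $f_k(u\mid\theta)$ is continuous in $\theta$. For all $k$ and all $u,v\in\mathbb R^k$,
$$|g_k(u\mid\theta)-g_k(v\mid\theta)|\le C_1H_k(v)\|u-v\|^{\nu_1}+C_2k^{\alpha_2}\|u-v\|^{\nu_2}.$$
Here $H_k\ge0$, $E\{H_k(\xi_{(k)})^2\}\le C_3k^{2\alpha_1}$, $0<\nu_1\le1$, $0<\nu_2\le2$, $\alpha_1,\alpha_2\in\mathbb R$ and $C_1,C_2,C_3\ge0$.

**(A5)** There are $h_1,h_2,h_3,a_1,a_2,a_3>0$ such that, for every $r$, the inequality $L_r(\theta_0)-L_r(\theta)<h_1r^{-a_1}$ implies
$$\|\theta_{[r]}-\theta_{[r],0}\|<h_2r^{-a_2}\quad\text{and}\quad L_r(\theta_0)-L_r(\theta)\ge h_3r^{-a_3}\|\theta_{[r]}-\theta_{[r],0}\|^2.$$

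**(A6)** With $a=\max(a_1,a_3)$, there is $c<\beta-1$ such that $E|g_k(\tilde\xi_{(k)}\mid\theta)|=O(k^{c-a})$.

Two conventions are part of these assumptions throughout. First, LMY suppress $\theta$ in (A4) and (A6). We read these conditions as holding on all of $\Theta$, with the same constants and the same $H_k$. Second, LMY parametrize the proportions by a vector $\theta_\pi\in\mathbb R^{d_\pi}$. We take $d_\pi$ to be finite and each $\pi_k(\theta)$ to be continuous, as their passage from parameters to densities tacitly requires. The counterexamples below satisfy both conventions.

## 3 Estimation Consistency

### 3.1 The Consistency Theorem

Define
$$\kappa=2b+4-2\beta,\qquad \tau_1=\frac{2\alpha_1-(\beta-1)(1-\nu_1)}{\nu_1},\qquad \tau_2=\frac{2\alpha_2-(\beta-1)(2-\nu_2)}{\nu_2},$$
and set
$$\gamma^*=1/\max\{2b+2,\ \kappa+\tau_1,\ \kappa+\tau_2\}.\tag{1}$$

**Theorem 1.** *Assume (A0)–(A6), with the conventions of Section 2.2, and let $r_n=O(n^{\gamma^*-\varepsilon})$ for some $0<\varepsilon\le\gamma^*$. Then*
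$$\|\hat\theta_{[r_n]}-\theta_{[r_n],0}\|\xrightarrow{p}0.$$
*If also $r_n\to\infty$, then $f(x\mid\hat\theta_{[r_n]})\xrightarrow{p}f(x\mid\theta_0)$ for every $x\in S$.*

LMY, who take $r_n\to\infty$ throughout, state these conclusions with the exponent
$$\gamma=\min\Big\{\frac{\nu}{2\gamma_2},\frac1{2b+2}\Big\},\qquad \gamma_2=a+\Big\{\frac{(2b+3)\nu}{2}+\alpha-2\beta+2\Big\}_+,\tag{2}$$
where $\alpha=\max(\alpha_1,\alpha_2)$ and $\nu=\min(2\nu_1,\nu_2)$. Their full range is recovered in the following cases.

**Corollary 1.** *Theorem 1 holds with $\gamma$ in place of $\gamma^*$ under any one of these conditions:*

1. *$2\alpha_1\le(\beta-1)(1+\nu_1)$ and $2\alpha_2\le(\beta-1)(2+\nu_2)$;*
2. *$\nu_1=1$, $\nu_2=2$ and $2\alpha_1\le\alpha+a+1$;*
3. *$\nu_1=1$, $\nu_2=2$, and $f_k(\cdot\mid\theta)$ is centered Gaussian with covariance $\mathrm{diag}\{\rho_1(\theta),\ldots,\rho_k(\theta)\}$, where $\inf_{j,\theta}\rho_j(\theta)/\rho_j(\theta_0)>0$.*

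### 3.2 Failure of the Original Exponent

When the scores concentrate near two points, a small error in the eigenfunctions can dominate the likelihood. Fix $A>0$ and $0<s\le1$. For a scalar $\theta\in[1,2]$, consider the probability densities
$$q_j(y\mid\theta)=Z_j(\theta)^{-1}e^{-\theta T_j(y)},\qquad T_j(y)=j^A\big||y|-1\big|^s,\qquad y\in\mathbb R.$$
Let $\theta_0=3/2$, and let the $Y_j$ be independent with densities $q_j(\cdot\mid\theta_0)$. Put $\sigma_j=j^{-2}(EY_j^2)^{-1/2}$. With the cosine basis of $L^2[0,1]$, define
$$\tilde\xi_j=\sigma_jY_j,\qquad \pi_j^*=j^{-4},\qquad f_k(u\mid\theta)=\prod_{j\le k}\sigma_j^{-1}q_j(u_j/\sigma_j\mid\theta).\tag{3}$$
Only $\theta$ is unknown, so the other factors of $\Theta$ are singletons.

**Proposition 1.** *Model (3) satisfies (A0)–(A6) with $b=8$, $\beta=5$ and $a=1$. Condition (A4) holds in the form*
$$|g_k(u\mid\theta)-g_k(v\mid\theta)|\le Ck^{A+1+2s}\|u-v\|^s.\tag{4}$$
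*If $r_n=\lfloor n^{1/N}\rfloor$ with $46<N<2(A-4)/s-6$, then $P(\hat\theta=1)\to1$. Both the parameter estimate and the density estimate at $\sigma_1\phi_1$ are then inconsistent.*

Each of the following choices permits $N=100$ and has $\gamma>1/100$. Each therefore contradicts Theorem 3 of LMY.

- Take $s=1$ and $A=60$. Then (A4) holds with $H_k=k^{63}$, $\alpha_1=63$, $\alpha_2=0$, $\nu_1=1$ and $\nu_2=2$. Formula (2) gives $\gamma=1/75$.
- Take $s=1/10$ and $A=9.5$. Then (A4) holds with $H_k=0$, $\alpha_1=0$, $\alpha_2=10.7$, $\nu_1=1$ and $\nu_2=1/10$. Formula (2) gives $\gamma=1/93$.

The second choice shows that redefining $\nu$ as $\min(\nu_1,\nu_2)$ would not repair the statement.

## 4 Discussion and Concluding Remarks

The two counterexamples correspond to two steps in the proof of Lemma 3 of LMY. The Cauchy–Schwarz inequality there gives a factor $n^{-\nu_1/2}$, which is recorded as $n^{-\nu/2}$. In addition, the bounding variables $Y_{n,i}$ carry a factor $\pi_k$ that (A4) does not provide.

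Two further steps concern the rate $r^{-a}$ for the likelihood. Their display (20) bounds $\sum_{k<r}k^{c-a-\beta}$ by a multiple of $r^{-a}$, although the first term is one. Later, uniform convergence is inferred from pointwise convergence and compactness alone. Working in a fixed dimension removes the need for both steps, and for triangular arrays.

We do not claim that $\gamma^*$ is optimal for each choice of the constants. It cannot, however, be multiplied by any universal factor greater than one. For $s=1$ and large $A$, Theorem 1 gives consistency in model (3) when $N>2A+16$, while Proposition 1 gives inconsistency when $46<N<2A-14$.

## Appendix: Technical Proofs

We write $r=r_n$. The constant $C$ may change from line to line and does not depend on $\theta$ or on any index. The notation $u_k\lessapprox v_k$ means that $u_k=O(k^\eta v_k)$ for every $\eta>0$, and likewise for the indices $m$ and $r$.

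By (A2), $\|X\|$ has moments of all orders. By (A3) and the Cauchy–Schwarz inequality,
$$C^{-1}k^{-b}\le\lambda_k\le E(\|X\|^21_{K\ge k})\le C(\pi_k^*)^{1/2}.$$
Also $E(\|X\|^q\mid K\ge k)\le(E\|X\|^{qp}/\pi_k^*)^{1/p}$ for arbitrarily large $p$. Hence, for each $q>0$,
$$C^{-1}k^{-2b}\le\pi_k^*\le Ck^{1-\beta},\qquad E(\|X\|^q\mid K\ge k)\lessapprox1.\tag{5}$$
In particular $\lambda_k\lessapprox k^{1-\beta}$, so $b\ge\beta-1$ and $2\le\kappa<2b+2$.

Given $K\ge k$, or given $Q=k$, the vector $\xi_{(k)}$ has the law of $\tilde\xi_{(k)}$. Thus (A4) gives
$$E\{H_k(\tilde\xi_{(k)})^2\}\le C_3k^{2\alpha_1}/\pi_k^*.\tag{6}$$

The first lemma is the only place where the growth of $r$ is restricted.

**Lemma 1.** *Under the assumptions of Theorem 1,*
$$P_n\sup_\theta\big|g_Q(\hat\xi_{(Q)}\mid\theta)-g_Q(\xi_{(Q)}\mid\theta)\big|\xrightarrow{p}0.$$

*Proof.* Let $\Delta$ be the operator norm of $\hat\Gamma-\Gamma$, and let $\delta_j=C_0j^{-b-1}\le\lambda_j$. Since $E\Delta^2\le E\|X\|^4/n$ and $r^{2b+2}=o(n)$, we may work on the event $\Delta\le\delta_r/2$.

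For $j\le r$, put $v_j=\hat\phi_j-\phi_j$ and $e_j=\|(\hat\Gamma-\Gamma)\phi_j\|$, so that
$$e_j^2=\sum_l(\hat\lambda_l-\lambda_j)^2\langle\phi_j,\hat\phi_l\rangle^2.$$
Weyl's inequality, $\sup_l|\hat\lambda_l-\lambda_l|\le\Delta$, gives $|\hat\lambda_j-\lambda_j|\le\delta_j/2\le|\hat\lambda_l-\lambda_j|$ for $l\ne j$. Therefore
$$|\hat\lambda_j-\lambda_j|\le e_j,\qquad \|v_j\|^2\le2\sum_{l\ne j}\langle\phi_j,\hat\phi_l\rangle^2\le8e_j^2/\delta_j^2.\tag{7}$$
The vector $(\hat\Gamma-\lambda_j)v_j=(\hat\lambda_j-\lambda_j)\hat\phi_j-(\hat\Gamma-\Gamma)\phi_j$ has norm at most $2e_j$. It follows that
$$P_n(\hat\xi_j-\xi_j)^2=\langle\hat\Gamma v_j,v_j\rangle\le\lambda_j\|v_j\|^2+2e_j\|v_j\|\le14\lambda_je_j^2/\delta_j^2.$$

Since $\hat\Gamma\phi_j=P_n(\xi_jX)$, (5) gives
$$n\sum_{j\ge k}Ee_j^2\le E(\|X\|^41_{K\ge k})\lessapprox k^{1-\beta}.$$
Hence $n\sum_{k\le j<2k}\lambda_j\delta_j^{-2}Ee_j^2\lessapprox k^\kappa$. Summing over dyadic blocks, we find that $d=\|\hat\xi_{(Q)}-\xi_{(Q)}\|$ satisfies $P_nd^2=O_p(r^{\kappa+\eta}/n)$ for every $\eta>0$.

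By (A4), it remains to bound $P_n(W_ld^{\nu_l})$ for $W_1=H_Q(\xi_{(Q)})$ and $W_2=Q^{\alpha_2}$. Write $\|\cdot\|_p$ for the $L^p(P)$ norm. By (5),
$$\|Q^t\|_p\lessapprox r^{\{t-(\beta-1)/p\}_+}\qquad(t\in\mathbb R,\ 1\le p\le\infty).$$
By (5), (6) and the inequality $\pi_k/\pi_k^*\le\log(\pi_k^*/\pi_{k+1}^*)$,
$$\|W_1Q^{-\alpha_1}\|_2^2\le C_3\Big(1+\sum_{k<r}\pi_k/\pi_k^*\Big)\le C_3(1-\log\pi_r^*)\lessapprox1.$$
Let $1/p_l=1-\nu_l/2$. Since $\|W_1\|_{p_1}\le\|W_1Q^{-\alpha_1}\|_2\|Q^{\alpha_1}\|_{2/(1-\nu_1)}$, the last two displays give $\|W_l\|_{p_l}\lessapprox r^{(\tau_l)_+\nu_l/2}$ for $l=1,2$. Hölder's and Markov's inequalities now yield, for every $\eta>0$,
$$P_n(W_ld^{\nu_l})=O_p(\|W_l\|_{p_l})\,(P_nd^2)^{\nu_l/2}=O_p\big\{(r^{\kappa+(\tau_l)_++\eta}/n)^{\nu_l/2}\big\}.$$
By (1), this tends to zero when $\eta$ is small. □

The next lemma bounds the contribution of the high-order components. Put $\omega=(\beta-1-c)/2>0$.

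**Lemma 2.** *Under (A0)–(A6), we have $c-a\ge1$, and hence $\beta>2$. There are functions $G_k\ge0$ with $g_k(\cdot\mid\theta)\le G_k$ for all $\theta$, such that*
$$R_{m,r}(\theta)=1_{K\ge m}\big\{G_Q(\xi_{(Q)})+|g_Q(\xi_{(Q)}\mid\theta)|+|\log p_r(Q\mid\theta_0)|\big\}$$
*satisfies $ER_{m,r}(\theta)\le Cm^{-a-\omega}$ for all $m\le r$ and all $\theta$.*

*Proof.* Fix $v\in\mathbb R^k$ and put
$$t=k^{-1/2}\{1+C_1H_k(v)+C_2k^{\alpha_2}\}^{-1/\min(\nu_1,\nu_2)}.$$
By (A4), $g_k(\cdot\mid\theta)\ge g_k(v\mid\theta)-1$ on the cube of side $t$ centered at $v$. Since $f_k$ integrates to one,
$$g_k(v\mid\theta)\le G_k(v):=1+k\log(1/t).$$
Jensen's inequality, (5) and (6) give $EG_k(\tilde\xi_{(k)})\lessapprox k$.

For a suitable absolute constant $C'$, the function $\exp(k-C'\|u\|^2)$ is a normal density on $\mathbb R^k$. Nonnegativity of the Kullback–Leibler divergence and (5) give
$$Eg_k(\tilde\xi_{(k)}\mid\theta_0)\ge k-C'E(\|X\|^2\mid K\ge k)=k-o(k).$$
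So (A6) forces $c-a\ge1$.

Condition on $Q$ and use $Q\le K$. The first two terms of $R_{m,r}(\theta)$ then have expectation $O(\sum_{k\ge m}\pi_kk^{c-a+\omega})=O(m^{-a-\omega})$. Since $p_r(Q\mid\theta_0)\ge\pi_K$, the third has expectation at most $\sum_{k\ge m}\pi_k\log(1/\pi_k)\lessapprox m^{1-\beta}$, which is of smaller order. □

The reduction to a fixed dimension is deterministic.

**Lemma 3.** *Under (A0)–(A6), for all large $m$, all $r\ge m$ and all $\theta\in\Theta$,*
$$\|\theta_{[r]}-\theta_{[r],0}\|\le\|\theta_{[m]}-\theta_{[m],0}\|+Cm^{-a_2}.$$

*Proof.* Take $m$ so large that $\theta_{[m]}$ determines all the proportions. Obtain $\theta'$ from $\theta$ by resetting $\theta_{[m]}$ to its true value. Then $\theta'\in\Theta$ by (A1). The variables $\ell_{2m}(\theta')$ and $\ell_{2m}(\theta_0)$ differ only in the term $g_Q$, and only when $K>m$. For large $m$, Lemma 2 gives
$$L_{2m}(\theta_0)-L_{2m}(\theta')\le Cm^{-a-\omega}<h_1(2m)^{-a_1}.$$
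By (A5), the block of $\theta-\theta_0$ that lies in segment $[2m]$ but outside segment $[m]$ has norm less than $h_2(2m)^{-a_2}$. Apply this to $m,2m,4m,\ldots$ and sum. □

*Proof of Theorem 1.* We use Wald's argument in the following form. Let $F$ be a compact metric space. Let $M(\theta)\in[-\infty,\infty)$ be a function of one observation that is continuous in $\theta\in F$ and bounded above by a fixed integrable variable. Then
$$\limsup_n\,\sup_FP_nM(\theta)\le\sup_FEM(\theta)\quad\text{almost surely}.\tag{8}$$
Indeed, if $t$ exceeds the right side, monotone convergence gives each point of $F$ a neighborhood $U$ with $E\sup_UM<t$. Take a finite subcover and apply the strong law to each member.

Suppose first that $r\to\infty$. Fix a large $m$, and put
$$M(\theta)=\ell_m(\theta)-1_{K\ge m}\,g_m(\xi_{(m)}\mid\theta),\qquad F=\{\theta\in\Theta:\|\theta_{[m]}-\theta_{[m],0}\|\ge h_2m^{-a_2}\}.$$
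Since $M(\theta)\le1_{K<m}G_K(\xi_{(K)})$, (8) applies. By (A5) and Lemma 2, for $\theta\in F$,
$$EM(\theta)-EM(\theta_0)\le-h_1m^{-a}+Cm^{-a-\omega}\le-h_1m^{-a}/2.\tag{9}$$
For $r\ge m$ and every $\theta$,
$$\ell_r(\theta)-\ell_r(\theta_0)\le M(\theta)-M(\theta_0)+R_{m,r}(\theta_0).\tag{10}$$
When $K<m$ this is an equality. When $K\ge m$ it follows from $p_r(Q\mid\theta)\le p_m(m\mid\theta)$, $g_Q\le G_Q$ and $M(\theta_0)\le0$.

Extend $\hat\theta_{[r]}$ arbitrarily to a point $\hat\theta\in\Theta$. On the event $\hat\theta\in F$, Lemma 1 and (8)–(10) give
$$0\le\hat L_{r,n}(\hat\theta)-\hat L_{r,n}(\theta_0)\le-h_1m^{-a}/2+P_nR_{m,r}(\theta_0)+o_p(1).$$
By Markov's inequality and Lemma 2, $\limsup_nP(\hat\theta\in F)\le Cm^{-\omega}$. Lemma 3 then yields
$$\limsup_nP\big(\|\hat\theta_{[r]}-\theta_{[r],0}\|>Cm^{-a_2}\big)\le Cm^{-\omega}.$$
Letting $m\to\infty$ proves the first assertion. The second follows because, for fixed $x\in S$, $f(x\mid\theta)$ is a continuous function of finitely many coordinates.

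By passing to subsequences, the only remaining case is that of constant $r$. For $t>0$, apply (8) to $\ell_r$ on $\{\theta:\|\theta_{[r]}-\theta_{[r],0}\|\ge t\}$. On this set (A5) gives
$$L_r(\theta_0)-L_r(\theta)\ge\min(h_1r^{-a_1},h_3r^{-a_3}t^2)>0.$$
By Lemma 1, the probability that the set contains $\hat\theta$ tends to zero. □

*Proof of Corollary 1.* In case 1, $\tau_1,\tau_2\le2(\beta-1)$, so $\gamma^*=1/(2b+2)\ge\gamma$.

In cases 2 and 3, we have $\tau_1=2\alpha_1$, $\tau_2=\alpha_2$ and
$$1/\gamma\ge\max\{2b+2,\ \kappa+\alpha+a+1\}.$$
This settles case 2.

In case 3, let $u\to\infty$ along a coordinate axis in (A4). This gives $1/\rho_j(\theta)\le2C_2k^{\alpha_2}$ for $j\le k$. Expanding the quadratic $g_k$ then shows that (A4) also holds, after a change of $C_1$, with $H_k(v)^2=\sum_{j\le k}v_j^2/\rho_j(\theta_0)^2$. For this choice,
$$E\{H_k(\xi_{(k)})^2\}=\sum_{j\le k}\pi_j^*/\rho_j(\theta_0)\le2C_2k^{\alpha_2}EK,$$
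and $EK<\infty$ because $\beta>2$. Theorem 1 therefore applies with $\alpha_1=\alpha_2/2$. Its exponent is then $1/\max(2b+2,\kappa+\alpha_2)$, which is at least the original $\gamma$. □

*Proof of Proposition 1.* We first check the assumptions. Under $q_j(\cdot\mid\theta)$, the variable $j^{A/s}(|Y_j|-1)$ has density proportional to $e^{-\theta|t|^s}$ on $[-j^{A/s},\infty)$. Hence every moment of $Y_j$ and of $T_j(Y_j)$ is bounded uniformly in $j$ and $\theta$. Moreover,
$$EY_j^2\ge\tfrac12,\qquad\sigma_j\asymp j^{-2},\qquad Z_j(\theta)\asymp j^{-A/s},\qquad0<-\partial_\theta\log Z_j(\theta)\le C.$$

Conditions (A0), (A1) and (A3) are immediate, with $\lambda_j=j^{-8}$. Minkowski's inequality gives (A2), because $|\phi_j|\le\sqrt2$ and $|\phi_j(t)-\phi_j(t')|\le C(j|t-t'|)^{1/2}$. The bound $|T_j(y)-T_j(y')|\le j^A|y-y'|^s$ gives (4).

The difference $L_r(\theta_0)-L_r(\theta)$ is a weighted sum of Kullback–Leibler divergences, one for each coordinate. The first has weight one. It is at least $h(\theta-\theta_0)^2$ for some $h>0$, since $(\log Z_1)''$ is positive and continuous on $[1,2]$. Thus (A5) holds with $h_1=h_3=h$, $h_2=1$, $a_1=a_3=1$ and $a_2=1/2$. Finally, $E|g_k|=O\{k\log(2k)\}$ gives (A6) with $c=3$.

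Turning to the estimator, we have
$$\partial_\theta\hat L_{r,n}(\theta)\le CP_nK-V_n,\qquad V_n=P_n\{1_{K\ge r}T_r(\hat\xi_r/\sigma_r)\}.$$
Since $P_nK=O_p(1)$, it suffices to prove that $V_n\to\infty$ in probability. Then $\hat\theta=1$ with probability tending to one. The density estimate is then also inconsistent, because $f(\sigma_1\phi_1\mid\theta)=\pi_1/\{\sigma_1Z_1(\theta)\}$ is strictly increasing.

Put $t_n=n^{-1/2}r^{-5}$. We claim that
$$P\Big(\big||\hat\xi_{1r}|-\sigma_r\big|\le t_n\ \Big|\ K_1\ge r\Big)\to0.\tag{11}$$
The fraction of observations with $K_i\ge r$ is $r^{-4}\{1+o_p(1)\}$. By (11), exchangeability and Markov's inequality, the fraction with both $K_i\ge r$ and $||\hat\xi_{ir}|-\sigma_r|\le t_n$ is $o_p(r^{-4})$. With probability tending to one, therefore,
$$V_n\ge\tfrac12r^{A-4}(t_n/\sigma_r)^s\asymp r^{A-4-3s-Ns/2}\to\infty.$$

To prove (11), condition on $K_1\ge r$ throughout. We still have $\|X_1\|^2\le\sum_j\tilde\xi_{1j}^2=O_p(1)$, and hence $\Delta=O_p(n^{-1/2})$. By (7), $\|v_r\|=O_p(r^9n^{-1/2})$.

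We now derive the standard first-order expansion of $\hat\phi_r$ (compare Hall and Hosseini-Nasab, 2006). The operator $B=\sum_{l\ne r}(\lambda_r-\lambda_l)^{-1}\phi_l\otimes\phi_l$ has norm $O(r^9)$. Apply it to the identity
$$(\lambda_r-\Gamma)v_r=(\hat\Gamma-\Gamma+\lambda_r-\hat\lambda_r)(\phi_r+v_r).$$
Since $B\phi_r=0$ and $\langle v_r,\phi_r\rangle=-\|v_r\|^2/2$, we obtain $v_r=B\hat\Gamma\phi_r+O_p(r^{18}/n)$. The contribution of $X_1$ to $B\hat\Gamma\phi_r$ is $O_p(r^9/n)$. As $N>46$, both errors are $o_p(t_n)$, and so
$$\hat\xi_{1r}=\langle X_1,\psi\rangle+o_p(t_n),\qquad\psi=\phi_r+n^{-1}\sum_{i\ge2}\xi_{ir}BX_i.$$

Write $\langle X_1,\psi\rangle=\zeta\xi_{11}+W$, where
$$\zeta=\langle\psi,\phi_1\rangle=\frac1{n(\lambda_r-1)}\sum_{i\ge2}\xi_{i1}\xi_{ir}.$$
The summands are independent and centered, with variance $r^{-8}$ and fourth moment $O(r^{-12})$. Since $r^4/n\to0$, Lyapunov's theorem shows that $n^{1/2}r^4\zeta$ is asymptotically standard normal. Hence $t_n/|\zeta|\to0$ in probability. The variable $\xi_{11}$ has a bounded density and is independent of $(\zeta,W)$, so
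$$P\Big(\big||\zeta\xi_{11}+W|-\sigma_r\big|\le2t_n\Big)\le E\min(1,Ct_n/|\zeta|)\to0.$$
This proves (11). □

## References

Chen, J. (2017). Consistency of the MLE under mixture models. *Statistical Science* **32** 47–63.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* **7** 1–46.

Delaigle, A. and Hall, P. (2010). Defining probability density for a distribution of random functions. *The Annals of Statistics* **38** 1171–1193.

Gallant, A. R. and Nychka, D. W. (1987). Semi-nonparametric maximum likelihood estimation. *Econometrica* **55** 363–390.

Hall, P. and Hosseini-Nasab, M. (2006). On properties of functional principal components analysis. *Journal of the Royal Statistical Society: Series B* **68** 109–126.

Hall, P. and Hosseini-Nasab, M. (2009). Theory for high-order bounds in functional principal components analysis. *Mathematical Proceedings of the Cambridge Philosophical Society* **146** 225–256.

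Jirak, M. and Wahl, M. (2018). Relative perturbation bounds with applications to empirical covariance operators. *arXiv:1802.02869*.

Lin, Z., Müller, H.-G. and Yao, F. (2018). Mixture inner product spaces and their application to functional data analysis. *The Annals of Statistics* **46** 370–400.

Sung, S. H. (1999). Weak law of large numbers for arrays of random variables. *Statistics & Probability Letters* **42** 293–298.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics* **20** 595–601.
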